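# Identifying the Structure of Belief Networks with Arbitrary Hidden Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cascading Indian buffet process yields a posterior over the depth, widths and edges of a deep belief network, but it has been unclear whether data determine any of these. We prove that for nonlinear Gaussian belief networks they determine all of them, even when the network has no layers. On an arbitrary finite directed acyclic graph, the distribution of an arbitrary set of visible units determines all their hidden ancestors, together with every edge, weight, bias and precision. The only ambiguities are the names and signs of the hidden units. Skip connections, hidden confounders and hidden mediators are allowed. No inputs, interventions, pure children or genericity conditions are needed, and one visible unit is enough. It follows that the graph can always be estimated consistently, and that the cascading Indian buffet posterior concentrates on the true graph for almost every parameter value.

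## 1 Introduction

A belief network with hidden units explains data by a graph that is mostly unobserved. Adams, Wallach and Ghahramani (2010) proposed to learn that graph. They combined the nonlinear Gaussian belief network (NLGBN) of Frey (1997) and Frey and Hinton (1999) with a prior of unbounded depth and width, the cascading Indian buffet process (CIBP). They proved that the prior produces finite networks, and they read depths, widths and sparsity patterns from the posterior. Later priors allow general directed acyclic graphs (Dallaire et al., 2020). Such readings describe the data source only if different networks generate different data. Known identifiability theorems for deep latent structure rely on conditions such as pure children, shrinking layers or invertible generators. Draws from the CIBP routinely violate them: a hidden unit may have a single child, and a layer may be wider than the one below.

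This paper settles the identifiability question for the NLGBN on every directed acyclic graph. We first show that the visible distributions of inequivalent networks are linearly independent, and hence distinct. The proof uses analytic continuation to reach the noise variables of the hidden units, one generation of ancestors at a time. We then derive an estimator of the graph that is consistent at every network. Finally, we show that the CIBP posterior recovers the true structure for almost every parameter value, and estimates the parameters as accurately, to first order, as if the structure were known.

## 2 Belief Networks on Arbitrary Graphs

A *network* $\mathcal N$ has a finite directed acyclic graph whose units are divided into a nonempty visible set $V$ and a hidden set $H$. Unit $j$ has a bias $\gamma_j\in\mathbb R$ and a precision $\nu_j\in(0,\infty)$. The weight $W_{jl}\in\mathbb R$ is nonzero exactly when there is an edge $l\to j$. The value $u_j$ of a unit is generated by
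$$
z_j=\gamma_j+\sum_l W_{jl}u_l+\xi_j,\qquad u_j=\sigma(z_j)=\tanh(z_j/2),
$$
where the $\xi_j\sim N(0,1/\nu_j)$ are independent. The sigmoid of Adams et al. is $-\sigma$, which amounts to negating all weights and biases. A small precision makes a unit nearly binary, and a large one makes it nearly deterministic.

We require every hidden unit to be an ancestor of a visible unit, since other hidden units have no effect on the data. There is no further restriction. In particular, visible units may have visible or hidden children. The layered networks of the CIBP are a special case, in which the layer of a unit is its distance to $V$.

Observing $u_V$ is the same as observing $z_V$. Writing $\phi$ for the Gaussian density of the vector $\xi$, the density of $z_V$ is
$$
p_{\mathcal N}(z_V)=\int\phi(\xi)\,dz_H,\qquad \xi_j=z_j-\gamma_j-\sum_lW_{jl}u_l. \tag{1}
$$

Two operations preserve (1). One is renaming the hidden units. The other is *flipping* a hidden unit, which negates its bias and all its incoming and outgoing weights. Networks related by these operations are *equivalent*.

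## 3 Identifiable Belief Networks

With binary units, or with linear Gaussian units, the visible distribution lies in a space of fixed finite dimension, and large networks have too many parameters to be identified. The NLGBN behaves differently.

### 3.1 What the visible units determine

Our main result is the following.

> *Two networks with the same visible set have the same visible distribution if and only if they are equivalent. More strongly, the visible densities of pairwise inequivalent networks are linearly independent.*

This is Theorem A.1, proved in Appendix A. The two networks need not have the same number of units or the same causal order, and no parameter values are excluded.

Thus the distribution of one real variable determines a hidden graph of any size. The precisions are determined too, so each unit's position between discrete and continuous behavior is a property of the data. Equivalent networks respond identically when visible units are set by intervention, so all such causal effects are identified, whatever the hidden confounding. Linear independence also makes finite mixtures of networks identifiable.

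### 3.2 The failure of layerwise recovery

One might try to recover the joint law of the first hidden layer, treating the rest of the network as an unknown bounded input, and then recurse. This fails even with known weights.

Consider two hidden units that reach their only child through $\sigma(z_1)+\sigma(z_2)$. Take $r=\phi*\rho$, with $\rho$ smooth, nonzero and compactly supported, and put
$$
q=\partial_1[(1+\cosh z_1)r]-\partial_2[(1+\cosh z_2)r].
$$
Since $\sigma'=1/(1+\cosh)$, integration by parts shows that $q$ integrates to zero against every smooth function of the sum. Yet $q\ne0$. Otherwise $(1+\cosh z_1)(1+\cosh z_2)r$ would be constant on each level curve of the sum, along which it tends to zero.

Functions of the form $\phi*\rho$ are closed under differentiation and under multiplication by $e^{\pm z_j}$, so $q=\phi*\tilde\rho$ with $\tilde\rho$ compactly supported. The normalized positive and negative parts of $\tilde\rho$ are different input laws with the same output law. A proof must therefore use the fact that the input is itself produced by a network.

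### 3.3 Reaching the hidden units

We describe the idea here and leave the details to the appendix. The sigmoid has period $2\pi i$, while an imaginary shift multiplies a Gaussian by a Fourier character. Continuing (1) to $z_V-4\pi ik$, with $k$ an integer vector, therefore gives Fourier coefficients of the visible noise $\xi_V$.

For fixed $z_V$, this noise is an affine function of the values of the hidden parents. Its law is singular at points where those parents saturate. We can continue a density around such a point, and we can compare its continuations above and below the later ones. Both operations preserve linear relations between networks. Together they shift the parents' variables $z_l$ by independent imaginary amounts, which gives Fourier coefficients of the parents' noise.

The parents' noise involves the grandparents, so the argument cascades. At the end every noise variable is accessible modulo a lattice. The network has then become a deterministic function with a private input at each hidden unit, and its weights can be read off.

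## 4 Inference

We now suppose that $N$ independent draws of the visible units are observed. The results of this section are proved in Appendix B.

### 4.1 Estimating the structure

Cover the set of all networks by compact parameter sets $C_1,C_2,\dots$, each belonging to a single graph. Find the first set containing a network whose visible distribution function is uniformly within $N^{-1/4}$ of the empirical one, and report such a network. For *every* true network, this procedure almost surely reports the correct graph for all large $N$ (Theorem B.1). It needs no bound on the size of the graph or on the parameters.

### 4.2 Learning from the CIBP posterior

Call a prior *regular* if its graph is almost surely finite and, given the graph, the parameters have a positive continuous density. Adams et al. (2010, Theorem A.1) show that the CIBP gives the visible units finitely many ancestors when its parameters $\alpha^{(m)},\beta^{(m)}$ are uniformly bounded. With Gaussian priors on weights and biases and gamma priors on precisions, it is therefore regular. It gives positive probability to every finite layered graph in which each hidden unit has a child.

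For any regular prior, any graph that it supports, and Lebesgue almost every parameter value on that graph, the posterior probability of the true graph tends to one almost surely. The posterior of the parameters is asymptotically Gaussian at scale $N^{-1/2}$, with the inverse Fisher information of the true graph as its covariance (Theorem B.2). In particular, the CIBP posterior learns the depth, every width and every edge.

## 5 Discussion

We have answered three questions about structure learning in the NLGBN. First, the visible distribution determines the whole ancestral network. Second, the graph can be estimated consistently without exception. Third, the CIBP posterior finds it for almost every parameter value.

The closest statistical results restrict the graph. Gu and Dunson (2023) and Lee and Gu (2025) identify layered models with discrete hidden units, under conditions that force the layers to shrink with depth. Feldman and Gu (2026) allow unknown marginals and prove posterior consistency; their identifiability theorem assumes known depth and widths and pure children. Kong et al. (2023) allow general nonlinear mechanisms. Their conditions include two pure children per hidden variable, no directed paths between siblings, and hidden variables that are functions of the observations. Kivva et al. (2022) treat a latent mixture followed by a deterministic piecewise affine map, and Peters et al. (2014) treat additive noise models with all units observed. These papers cover unit types that ours does not. For the NLGBN, our theorem needs no graphical condition at all.

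Analytic continuation was used to identify deterministic tanh networks by Fefferman (1994). Vlačić and Bölcskei (2021) removed his genericity conditions and allowed skip connections. Those results start from the input–output function, whereas here there need be no input and only a distribution is given.

Several of our tools are borrowed. The two continuation operations are elementary versions of the formal monodromy and Stokes automorphism of differential Galois theory (van der Put and Singer, 2003). Taking the logarithm of the latter is the idea behind Écalle's (1981) alien derivatives. The coordinates in Section A.2 are those of the saddle point method (Pham, 1983). Separating Gaussians by growth rate follows Teicher (1963), and the estimator of Section 4.1 follows Cover (1973). Nobile (1994) used Doob's theorem in the same way as we do, to learn the order of a mixture.

The results have limits. The proof uses the exact Gaussian and logistic forms. It supplies neither a finite-sample bound nor an efficient algorithm, and remote ancestors may be very hard to detect. We also leave open whether the null set in Theorem B.2 can be removed from the statement about the graph.

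## Appendix A: Proof of General Identifiability

**Theorem A.1.** *If finitely many networks have the same visible set and are pairwise inequivalent, then their densities $p_{\mathcal N}$ are linearly independent.*

Throughout this appendix we use
$$
\ell(z)=\frac1{1+e^{-z}},\qquad \ell_*(z)=\ell(z+i\pi)=\frac1{1-e^{-z}}.
$$
Since $\sigma=2\ell-1$, replacing $(W_{jl},\gamma_j)$ by $(2W_{jl},\gamma_j-\sum_lW_{jl})$ lets us take $u_j=\ell(z_j)$ in (1). A flip now sends $(z_j,u_j,\xi_j)$ to $(-z_j,1-u_j,-\xi_j)$ and leaves the other noise variables unchanged. The letters $C,c,\varepsilon$ denote positive constants.

We will often use *boundary uniqueness*. Suppose that $F$ is holomorphic on a connected open subset of the upper half-plane containing a rectangle over a real interval $J$. If $F(\cdot+i\epsilon)\to0$ in $L^1(J)$ as $\epsilon\downarrow0$, then $F\equiv0$. Indeed, extending $F$ by zero below $J$ gives a weak solution of the Cauchy–Riemann equation, hence a holomorphic function. The same holds in the lower half-plane.

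### A.1 Continuing beyond the range of the sigmoid

Fix $\kappa\ge0$ and $0<\delta\le1$, and let $\Omega\subset\mathbb C$ be the open $\delta$-neighborhood of $[0,\infty)$. Let $\mathcal G_L$ be the space of holomorphic functions $g(t,z,u)$ on $\Omega\times\mathbb C^L\times\mathbb C^L$ that satisfy a bound $|g|\le Ce^{-c|\operatorname{Re}z|^2}$ whenever $(t,u,\operatorname{Im}z)$ is confined to a compact set. Here $z$ and $u$ are independent variables. Scalar functions act on vectors coordinatewise.

**Lemma A.2.** *For $a$ in a finite set, let $L_a\ge0$, $b_a\in\mathbb R$, $w_a\in(0,\infty)^{L_a}$ and $g_a\in\mathcal G_{L_a}$. Let $G_a$ be the density of the image of the measure*
$$
t^\kappa g_a(t,z,\ell(z))\,dt\,dz\quad\text{on }(0,\infty)\times\mathbb R^{L_a}
$$
*under $y=b_a+t+w_a\cdot\ell(z)$. Assume that:*

1. *each $G_a$ extends from large real $y$ to a holomorphic, area-integrable function on a half-strip $\{\operatorname{Re}y>y_0,\ |\operatorname{Im}y|<\delta\}$;*
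2. *$\sum_a\int e^{2\pi iry}G_a(y)\,dy=O(e^{-\varepsilon r})$ as $r\to+\infty$ through the integers.*

*Put $L=\max_aL_a$. Then for every $k\in\mathbb Z^L$,*
$$
\sum_{a:L_a=L}\ \sum_{\rho}\ \sum_{e\in\{\pm1\}^L}\Big(\prod_le_l\Big)\int_{(0,\infty)^{1+L}}t^\kappa g_a\big(t,\,z-i(4\pi k_\rho+\pi e),\,\ell_*(z)\big)\,dt\,dz=0, \tag{2}
$$
*provided these integrals converge absolutely. Here $\rho$ ranges over the permutations of $\{1,\dots,L\}$ and $k_\rho=(k_{\rho(l)})_l$.*

*Proof.* **Step 1: profiles.** The map $u\mapsto u/(1-u)$ preserves the upper and lower half-planes. Let $\lambda^+$ and $\lambda^-$ be its principal logarithms there, extended continuously to $\mathbb R\setminus\{0,1\}$. Both equal $\ell^{-1}$ on $(0,1)$. On $(1,\infty)$ they satisfy
$$
\lambda^\pm(\ell_*(z))=z\pm i\pi,\qquad z>0. \tag{3}
$$
For $g\in\mathcal G_{L_a}$ put
$$
Q^\pm g(t,u)=\frac{g(t,\lambda^\pm(u),u)}{\prod_lu_l(1-u_l)},
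$$
with value zero when some $u_l\in\{0,1\}$. By the Gaussian bound, this is continuous when all $u_l$ range over the corresponding closed half-plane.

Write $w=w_a$. For $B\subset\{1,\dots,L_a\}$, let $1_B$ be its indicator vector, $w(B)=w\cdot1_B$, and $O_B=1_B+(0,\infty)^{L_a}$. The *profile* $f^\pm_{g,B}$ is the density of the image of $t^\kappa Q^\pm g\,dt\,du$ on $(0,\infty)\times O_B$ under $y=t+w\cdot(u-1_B)$. It is zero for $y<0$. For $y>0$,
$$
f^\pm_{g,B}(y)=\frac{y^{L_a+\kappa}}{\prod_lw_l}\int\theta_0^\kappa\,Q^\pm g\big(y\theta_0,\ 1_B+(y\theta_l/w_l)_l\big)\,d\theta, \tag{4}
$$
where $(\theta_0,\dots,\theta_{L_a})$ ranges over the unit simplex.

Formula (4) is holomorphic on $\Omega\cap\{\pm\operatorname{Im}y>0\}$ and continuous up to $(0,\infty)$. Hence a sum of profiles with the same superscript that vanishes on an interval of $(0,\infty)$ vanishes identically. Inclusion–exclusion for the unit cube gives
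$$
G_a(y)=\sum_B(-1)^{|B|}f^+_{g_a,B}\big(y-b_a-w_a(B)\big). \tag{5}
$$

Introduce commuting symbols $\eta_l$ with $\eta_l^2=0$, put $\eta^B=\prod_{l\in B}\eta_l$, and let
$$
\mathcal V=\bigoplus_a\bigoplus_B\mathcal G_{L_a}\eta^B .
$$
Extend $g\eta^B\mapsto f^+_{g,B}$ to a linear map $X\mapsto f_X$ on $\mathcal V$, and let $\mathcal K$ be its kernel. Let $\tau_l$ be the operator that replaces $z_l$ by $z_l+2\pi i$ in $g$.

**Step 2: an element of the kernel.** We claim that
$$
X_0=\sum_ag_a\prod_{l\le L_a}(1-\eta_l)\in\mathcal K .
$$
Let $P(y)=\sum_a\sum_{m\in\mathbb Z}G_a(y+m)$. Near any real point, the terms with very negative $m$ vanish. By assumption 1 and the mean value inequality, the terms with large $m$ sum uniformly to a holomorphic function. So $P$ is bounded and periodic.

By assumption 2, the coefficient of $e^{-2\pi iry}$ in its Fourier series decays exponentially as $r\to+\infty$. The series thus defines a holomorphic function on a strip above the real axis, with $L^2$ boundary value $P$.

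Fix $\omega\in\mathbb R$, and let $X^\omega$ be the part of $X_0$ with $b_a+w_a(B)\equiv\omega\pmod1$. By (5), near $\omega$ the difference $P(y)-f_{X^\omega}(y-\omega)$ is a holomorphic function plus finitely many translated profiles whose starting points differ from $\omega$. It is therefore a boundary value from above, and so is $f_{X^\omega}(y-\omega)$.

The latter vanishes to the left of $\omega$. By boundary uniqueness it vanishes near $\omega$, so $X^\omega\in\mathcal K$. Summing over the classes modulo 1 proves the claim.

**Step 3: going around the starting point.** Define the invertible operator
$$
M(g\eta^B)=\Big(\prod_{l\notin B}\tau_l\prod_{l\in B}\tau_l^{-1}\Big)g\,\eta^B .
$$
In (4), take the superscript $+$ and a small $y=e^x$, and put $v_l=e^x\theta_l/w_l$. The $z$-arguments of $g$ are
$$
z_l=\begin{cases}x+\log(\theta_l/w_l)-\log(1-v_l),&l\notin B,\\ -x-\log(\theta_l/w_l)+\log(1+v_l)+i\pi,&l\in B.\end{cases}
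$$
With these expressions, (4) is holomorphic in $x$ on a left half-plane. The integral converges locally uniformly because the Gaussian bound absorbs the factors $1/\theta_l$.

Replacing $x$ by $x\pm2\pi i$ turns $f_X(e^x)$ into $e^{\pm2\pi i\kappa}f_{M^{\pm1}X}(e^x)$. If $X\in\mathcal K$, the continued function is zero. Then $f_{M^{\pm1}X}$ vanishes for small $y$, and hence everywhere. So $M^{\pm1}\mathcal K\subset\mathcal K$.

**Step 4: passing on the other side.** On the summand indexed by $a$, define
$$
S=\prod_{l\le L_a}\big(1+(\tau_l^{-1}-1)\eta_l\big).
$$
Write $\tau^B=\prod_{l\in B}\tau_l$. For small $y>0$, only the coordinates in $B$ exceed 1 in (4), so (3) gives $f^+_{g,B}(y)=f^-_{\tau^Bg,B}(y)$. Thus, if $X=\sum g\eta^B\in\mathcal K$, then $\sum f^-_{\tau^Bg,B}$ vanishes for small $y$, and hence everywhere.

Again by (3), almost everywhere on $O_B$,
$$
Q^-(\tau^Bg)=Q^+\Big(\prod_{l\notin B:\,u_l>1}\tau_l^{-1}g\Big)=\sum_{E\cap B=\emptyset}\mathbf 1_{O_{B\cup E}}\,Q^+\Big(\prod_{l\in E}(\tau_l^{-1}-1)g\Big).
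$$
Let $S_\omega$ collect the terms $\prod_{l\in E}(\tau_l^{-1}-1)\eta^E$ of $S$ with $w_a(E)=\omega$. Taking images of the last display gives
$$
\sum_\omega f_{S_\omega X}(y-\omega)=0 .
$$
This sum is finite. Its term with the least $\omega$ vanishes on an interval to the right of $\omega$, and hence identically. Repeating this argument removes every term. So $S\mathcal K\subset\mathcal K$.

**Step 5: independent shifts.** Put $D_m=\sum_l\tau_l^{2m}(\tau_l^{-1}-1)\eta_l$ for $m\in\mathbb Z$. Since $\eta_l^2=0$, we have $S=\exp D_0$ and $(S-1)^{L+1}=0$. Hence $D_0=\log S$ is a polynomial in $S$ and preserves $\mathcal K$. Also $M^{-m}\eta_lM^m=\tau_l^{2m}\eta_l$, so $D_m=M^{-m}D_0M^m$ preserves $\mathcal K$.

A product of $L$ such operators kills every term of $X_0$ with $L_a<L$ or $B\ne\emptyset$. Therefore
$$
D_{-k_1}\cdots D_{-k_L}X_0=\sum_{a:L_a=L}\sum_\rho\Big(\prod_l\tau_l^{-2k_{\rho(l)}}(\tau_l^{-1}-1)\Big)g_a\ \eta_1\cdots\eta_L\ \in\mathcal K .
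$$
The integral of its profile is zero. This integral is the total mass of the underlying measures on $(0,\infty)\times(1,\infty)^L$. Substituting $u=\ell_*(z)$ and using (3) gives $(-1)^L$ times the left side of (2). ∎

### A.2 A change of variables

Let $\mu,w>0$. On $(0,\infty)$ the function $h(z)=\mu z+w\ell_*(z)$ has $h''>0$ and tends to infinity at both ends. So there is an analytic bijection $\zeta:\mathbb R\to(0,\infty)$ with $\zeta'>0$ and
$$
h(\zeta(s))=\min h+s^2 .
$$

**Lemma A.3.** *For small $\delta$, both $\zeta$ and $\ell_*\circ\zeta$ extend holomorphically to $\{s:s^2\in\Omega\}$. Moreover, let $s=\theta\sqrt t$ and $s_*=\theta\sqrt{\operatorname{Re}t}$, where $\theta\in[-1,1]$, $\operatorname{Re}t\ge1$ and $|\operatorname{Im}t|<\delta$. Then, uniformly in $\theta$ and $t$,*
$$
|\zeta(s)-\zeta(s_*)|\le C,\qquad|\ell_*(\zeta(s))-\ell_*(\zeta(s_*))|\le C,\qquad|\zeta'(s)|\le C\zeta'(s_*).
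$$

*Proof.* We have $|s^2-s_*^2|\le1$ and $|s_*|\le|s|\le2|s_*|$. Since $\ell_*\circ\zeta=(s^2+\min h-\mu\zeta)/w$, it suffices to treat $\zeta$.

As a function of $e^{-z}$, the quantity $e^{-(h-\min h)/\mu}$ is holomorphic at 0 with a simple zero. The same is true of $1/(h-\min h)$ as a function of $z$. Inverting these two functions gives
$$
\zeta(s)=s^2/\mu+A_+(e^{-s^2/\mu})\quad(s\to+\infty),\qquad\zeta(s)=A_-(s^{-2})\quad(s\to-\infty),
$$
with $A_\pm$ holomorphic at 0 and $A_-'(0)\ne0$. These formulas give the extension and the bounds when $\operatorname{Re}s^2$ is large.

The remaining points lie within $\sqrt\delta$ of a fixed compact real interval. There the claims follow, for small $\delta$, from analyticity and $\zeta'>0$. ∎

### A.3 Marking the hidden units

A *marked network* is a network with an ordered list of $K\ge0$ distinct hidden units, which we name $1,\dots,K$. Put $U=\{1,\dots,K\}$ and $R=V\sqcup U$.

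For $j\in U$ we let $z_j$ range over $(0,\infty)$ and set $u_j=\ell_*(z_j)$. For the other units, $z_j\in\mathbb R$ and $u_j=\ell(z_j)$. We define $\xi$ from $z$ and $u$ as in (1).

For fixed $z_V$, the map $z_H\mapsto\xi_H$ is triangular in a topological order, with unit diagonal. It is therefore injective with Jacobian one, and so is $z\mapsto\xi$. In particular,
$$
\int e^{-c|\xi|^2}dz_H<\infty\quad\text{for every }c>0. \tag{6}
$$
For $k\in\mathbb Z^R$ define
$$
F_k(\xi)=\phi(\xi)\exp\Big(4\pi i\sum_{j\in R}k_j\nu_j\xi_j+i\pi\sum_{j\in U}\nu_j\xi_j\Big),\qquad I(z_V,k)=\int F_k(\xi)\,dz_H .
$$
By (6), $I$ is bounded in $k$. These integrals arise from the identity
$$
\phi(\xi-iT)=\phi(\xi)\exp\Big(\tfrac12\sum_j\nu_jT_j^2+i\sum_j\nu_jT_j\xi_j\Big). \tag{7}
$$

An unmarked hidden unit is *active* if it has a child in $R$. For a vector $n=(n_j)_{j\in R}$ of positive integers, put
$$
\mu_j=2n_j\nu_j\quad(j\in R),\qquad w_l=-\sum_{j\in R}\mu_jW_{jl}\quad(l\in H).
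$$
Call $n$ *admissible* if $w_l>0$ for every marked $l$ and $w_l\ne0$ for every active $l$.

A *relation of order $K$* is a nonempty finite list of marked networks $\mathcal N_a$, possibly with repetitions, together with coefficients $c_a\ne0$, such that:

- each network has $K$ marked units, and all have the same precisions $(\nu_j)_{j\in R}$;
- entries whose underlying unmarked networks are equivalent have equal coefficients;
- some $n$ is admissible for all entries and satisfies, for every real $z_V$ and every $k\in\mathbb Z^R$,
$$
\sum_ac_aI_a(z_V,k+rn)=O(e^{-\varepsilon r})\quad\text{as }r\to+\infty,\ r\in\mathbb Z. \tag{8}
$$

The constants in (8) may depend on $z_V$ and $k$.

**Lemma A.4.** *A nontrivial linear dependence among the densities in Theorem A.1 yields a relation of order 0.*

*Proof.* Suppose that $\sum_ac_ap_{\mathcal N_a}=0$ with all $c_a\ne0$. The integral (1) is holomorphic on the connected set $(\mathbb C\setminus i\pi(2\mathbb Z+1))^V$, so the dependence holds there. Since $\ell$ has period $2\pi i$, evaluating at $z_V-4\pi ik$ and using (7) gives
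$$
\sum_ac_a\exp\Big(8\pi^2\sum_{j\in V}\nu_{a,j}k_j^2\Big)I_a(z_V,k)=0 .
$$
Choose $n$ admissible for all entries and such that $\sum_j\nu_{a,j}n_j^2$ takes distinct values on distinct vectors $(\nu_{a,j})_{j\in V}$. This only requires a vector of positive integers outside the zero sets of finitely many nonzero polynomials.

Keep the entries with the largest value. Replace $k$ by $k+rn$ and divide by their common exponential factor. The discarded entries contribute $O(e^{-cr^2})$, which proves (8). ∎

**Lemma A.5.** *Consider a relation of order $K$. If some entry has an active unit, there is a relation of larger order, each of whose networks is equivalent to one in the given list. Otherwise all hidden units of all entries are marked, and*
$$
\sum_ac_aI_a(z_V,k)=0\quad\text{for all }z_V,\ k. \tag{9}
$$

*Proof.* Flip active units so that $w_l>0$ for all of them. This changes neither $I_a$ nor admissibility, and the flips do not depend on $z_V$ or $k$. Now fix $z_V$ and $k$.

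**Step 1: reduction to Lemma A.2.** Consider one entry, and let $A$ be its set of active units. We have $F_{k+rn}=e^{2\pi irY}F_k$, where
$$
Y=\sum_{j\in R}\mu_j\xi_j=\text{const}+\sum_{j\in U}\big(\mu_jz_j+w_j\ell_*(z_j)\big)+\sum_{l\in A}w_l\ell(z_l).
$$
For $j\in U$ substitute $z_j=\zeta_j(s_j)$ as in Section A.2, with one $\delta$ serving for all entries.

Add two auxiliary real variables $s_{K+1},s_{K+2}$ with weight $e^{-s_{K+1}^2-s_{K+2}^2}$, and add $s_{K+1}^2+s_{K+2}^2$ to $Y$. This multiplies the left side of (8) by $\pi/(1-2\pi ir)$. Now
$$
Y=b_a+t+\sum_{l\in A}w_l\ell(z_l),\qquad t=\sum_{j=1}^{K+2}s_j^2,
$$
for a constant $b_a$. In polar coordinates $s=\sqrt t\,\theta$ we have $ds=\frac12t^{K/2}dt\,d\theta$. Put $\kappa=K/2$, $L_a=|A|$ and
$$
g_a(t,z_A,u_A)=\frac{c_a}2\int_{|\theta|=1}\int e^{-s_{K+1}^2-s_{K+2}^2}\,F_k(\xi)\prod_{j\in U}\zeta_j'(s_j)\ dz_{H\setminus(U\cup A)}\,d\theta .
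$$
In computing $\xi$ here, $z_A$ and $u_A$ are treated as independent variables.

The integral is even in $\sqrt t$, by the symmetry $\theta\mapsto-\theta$. When $(t,u_A)$ stays in a compact set, all unit values are bounded, so $\xi_j=z_j+O(1)$ for every $j$. With Lemma A.3, these facts show that $g_a\in\mathcal G_{L_a}$. Assumption 2 of Lemma A.2 is (8).

To check assumption 1, take $z_A$ real, $u_A=\ell(z_A)$, $\operatorname{Re}t\ge1$ and $|\operatorname{Im}t|<\delta$. By Lemma A.3, $\xi$ is within a bounded distance of its real value $\xi_*$ at $\operatorname{Re}t$. Hence $|F_k(\xi)|\le Ce^{-c|\xi_*|^2}$. The other factors, and $|t^\kappa|$, are bounded by constant multiples of their values at $\operatorname{Re}t$.

Undoing the changes of variables and using (6), we obtain
$$
|t^\kappa g_a(t,z_A,\ell(z_A))|\le\bar g(\operatorname{Re}t,z_A)\qquad\text{with }\bar g\text{ integrable}.
$$
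For large $y$, the density $G_a(y)$ is the integral over $z_A$ of $t^\kappa g_a(t,z_A,\ell(z_A))$ at $t=y-b_a-\sum_{l\in A}w_l\ell(z_l)$. This formula is holomorphic on a half-strip, and its area integral is at most $2\delta\int\bar g$. So assumption 1 holds.

**Step 2: the new identity.** Let $L=\max_aL_a$. Form a new list from the entries with $L$ active units, marking those units as $K+1,\dots,K+L$ in each of the $L!$ possible orders. Each new entry $a'$ inherits the coefficient of its source.

In $g_a$, an active variable $z_l$ occurs only through the Gaussian factor of $\xi_l$. Apply (2) with a vector $k'\in\mathbb Z^L$, use (7), and undo the changes of variables. The integrals converge absolutely, by (6) for the new marked networks. We get
$$
\sum_{a'}c_{a'}\sum_{e\in\{\pm1\}^L}\Big(\prod_le_l\Big)\exp\Big(\tfrac12\sum_l\nu_{a',K+l}(4\pi k_l'+\pi e_l)^2\Big)J_{a',e}(z_V,k,k')=0. \tag{10}
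$$
Here $J_{a',e}$ is $I_{a'}(z_V,(k,k'))$ with each term $i\pi\nu_{K+l}\xi_{K+l}$ in the exponent multiplied by $e_l$. It is bounded in $(k,k')$, and it equals $I_{a'}$ when $e=(1,\dots,1)$. The new list does not depend on $z_V$ or $k$, so (10) holds for all $z_V,k,k'$.

If $L=0$, then (10) is (9). In this case every hidden unit is marked, because a path from an unmarked hidden unit to $V$ would contain an active unit.

**Step 3: the next relation.** Suppose that $L\ge1$. Choose positive integers $n'_1,\dots,n'_L$ such that:

- $\sum_l\nu_{a',K+l}n_l'^2$ takes distinct values on distinct vectors $(\nu_{a',K+l})_l$;
- in each new entry, $\sum_ln_l'\nu_{K+l}W_{K+l,j}\ne0$ for every unit $j$ with a newly marked child.

Again this only excludes the zeros of finitely many nonzero polynomials.

For a large integer $m$, the vector $(mn,n')$ is admissible for all new entries. Indeed, its coefficient at a hidden unit $j$ is
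$$
mw_j-2\sum_ln_l'\nu_{K+l}W_{K+l,j}.
$$
If $j$ is now marked, then $w_j>0$, so this is positive for large $m$. If $j$ is now active, it had no child in the old set $R$. Then $w_j=0$, and the coefficient is nonzero by the choice of $n'$.

Keep the entries that maximize $\sum_l\nu_{a',K+l}n_l'^2$. They share their precisions on all visible and marked units. In (10), replace $(k,k')$ by $(k+rmn,\,k'+rn')$, and divide by the exponential factor of these entries at $e=(1,\dots,1)$.

The discarded entries contribute $O(e^{-cr^2})$. The other sign vectors contribute $O(e^{-cr})$, since $(4\pi x+\pi)^2-(4\pi x-\pi)^2=16\pi^2x$. This proves (8) for a relation of order $K+L$. ∎

### A.4 Fully marked networks

Given $(z_V,\xi_H)$, the equations $z_j=\xi_j+\gamma_j+\sum_lW_{jl}\ell(z_l)$ determine $z_H$ recursively, and then determine $\xi_V$. Write the result as $\xi_V=\Xi(z_V,\xi_H)$. This function is holomorphic wherever the recursion avoids the poles of $\ell$.

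For a fully marked network, let
$$
\Gamma=\{(z_V,\xi(z)):z\in\mathbb R^V\times(0,\infty)^H\},
$$
with $\xi(z)$ computed as in Section A.3. Since $\ell_*(z)=\ell(z+i\pi)$, the set $\Gamma$ is the graph of $(z_V,\xi_H)\mapsto\Xi(z_V,\xi_H+i\pi)$ over an open real set. We give it the measure $dz_V\,d\xi_H$.

**Lemma A.6.** *If two fully marked networks have the same units and their sets $\Gamma$ meet in positive measure, then they have the same weights and biases.*

*Proof.* The common complex domain of the two functions $\Xi$ is obtained by successively removing the zero sets of the functions $1+e^{-z_j}$. None of these vanishes identically, because $z_j$ is either a coordinate or satisfies $\partial z_j/\partial\xi_j=1$. Removing such a set preserves connectedness, so the domain is connected.

The two functions agree on a set of positive measure in a translate of the real subspace. They therefore agree on the whole domain, and in particular at all real $(z_V,\xi_H)$.

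At real arguments, sending $\xi_l$ to $-\infty$ or $+\infty$ clamps the hidden unit $l$ at 0 or 1. Clamp all hidden units. For $v\in V$, the values of
$$
z_v-\Xi_v=\gamma_v+\sum_lW_{vl}u_l,\qquad u_H\in\{0,1\}^H,\ u_V\in(0,1)^V,
$$
determine the bias and incoming weights of $v$.

For a hidden unit $j$, argue by induction on its distance to $V$ in the first network. Take a shortest directed path from $j$ to $V$, ending at $v$. The later units of the path have the same biases and incoming weights in both networks, so both networks contain the path. Neither has any other edge between its units: a backward edge would create a cycle, and a forward one would shorten the path.

Clamp all hidden units off the path, and fix $z_V$ and the noises of the interior units. Then $z_v-\Xi_v$ is the same strictly monotone function of $z_j$ in both networks. Hence $z_j=\xi_j+\gamma_j+\sum_lW_{jl}u_l$ agrees in the two networks. Varying the clamped values and $z_V$ determines the bias and incoming weights of $j$. ∎

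*Proof of Theorem A.1.* Suppose that the densities are linearly dependent. Apply Lemma A.4, and then apply Lemma A.5 repeatedly. The order cannot exceed the largest number of hidden units, so we reach a relation of fully marked networks satisfying (9). Its entries have the same units and precisions, and hence the same function $F_0$.

Let $\Lambda=\prod_{j\in R}(2\nu_j)^{-1}\mathbb Z$. The functions $F_k/F_0$ are exactly the characters of the torus $\mathbb R^R/\Lambda$. So (9) says that, for each $z_V$, the images on this torus of the measures $c_aF_0(\xi)\,dz_H$ sum to zero.

For $d\in\Lambda$, let $\mathcal N_{a,d}$ be $\mathcal N_a$ with $d$ added to its biases. Its set $\Gamma_{a,d}$ is $\Gamma_a$ translated by $-d$ in the variable $\xi$. Let $m_{a,d}$ be the measure $dz_V\,d\xi_H$ on this set. Integrating over $z_V$ and lifting from the torus gives
$$
\sum_a\sum_{d\in\Lambda}c_aF_0(\xi+d)\,m_{a,d}=0 .
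$$
The sum converges in total variation on bounded sets, since $\int\phi(\xi)\,dz\le1$ for each entry.

Restrict this identity to the set $\Gamma_1$ of the first entry. By Lemma A.6, only the terms with $\mathcal N_{a,d}=\mathcal N_1$ survive, and there is at most one such $d$ for each $a$. As $\xi$ ranges over an open set on $\Gamma_1$, we obtain
$$
\sum_{(a,d):\,\mathcal N_{a,d}=\mathcal N_1}c_aF_0(\xi+d)=0
$$
on an open subset of $\mathbb R^R$.

The ratio $F_0(\xi+d)/F_0(\xi)$ is a nonzero multiple of $\exp(-\sum_j\nu_jd_j\xi_j)$. For distinct $d$ these exponentials are linearly independent on any open set. Taking $d=0$ gives
$$
\sum_{a:\,\mathcal N_a=\mathcal N_1}c_a=0 .
$$
By the definition of a relation, every term of this nonempty sum equals $c_1\ne0$. This is a contradiction. ∎

## Appendix B: Proof of Structure Consistency

Fix $V$, and label the hidden units of each graph $1,2,\dots,|H|$. There are countably many such graphs. For a graph $G$, let $\Theta_G$ be its open set of parameters: nonzero edge weights, real biases and positive precisions. We return to the parameterization of Section 2. Graphs are called *isomorphic* if they differ by a renaming of hidden units.

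**Theorem B.1.** *For every true network, almost surely, the estimator of Section 4.1 is defined and has a graph isomorphic to the true one for all large $N$. Every limit point of the estimates is equivalent to the true network.*

*Proof.* The empirical distribution function satisfies $\Pr(\|\hat F_N-F\|_\infty>\epsilon)\le Ce^{-N\epsilon^2}$, with $C$ depending only on the dimension (Kiefer, 1961). So almost surely $\|\hat F_N-F\|_\infty\le N^{-1/4}$ for all large $N$.

By Scheffé's lemma, the visible law is continuous in the parameters in total variation. Let $C_m$ be the first set containing a network with the true visible law. By compactness, the laws from the earlier sets stay a positive distance from the true law. The procedure therefore eventually selects $C_m$, and all limit points of its estimates have the true visible law. Theorem A.1 gives both claims. ∎

Call a network *canonical* if its hidden biases satisfy $0<\gamma_1<\gamma_2<\cdots$, and let $\Theta_G^\circ\subset\Theta_G$ be the set of canonical parameters. Outside a Lebesgue null set, every network is equivalent to exactly one canonical network. We express priors and posteriors in these coordinates. If a regular prior supports a graph isomorphic to $G$, it induces a positive continuous density on $\Theta_G^\circ$, namely a finite sum of permuted and reflected copies of its densities.

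**Theorem B.2.** *Let a regular prior give positive probability to the isomorphism class of $G$. For Lebesgue almost every $\theta_0\in\Theta_G^\circ$, the following hold under sampling from $\theta_0$.*

1. *The posterior probability of every neighborhood of $\theta_0$ in $\Theta_G^\circ$, and hence of the graph $G$, tends to one almost surely.*
2. *The Fisher information $\mathcal I$ at $\theta_0$ is nonsingular. The total variation distance between the posterior of $\sqrt N(\theta-\theta_0)$ given $G$ and the Gaussian with mean $\Delta_N$ and covariance $\mathcal I^{-1}$ tends to zero in probability. Here $\Delta_N=N^{-1/2}\mathcal I^{-1}\sum_{n\le N}\nabla_\theta\log p_{\theta_0}(z_{V,n})$.*

*Proof.* Doob's theorem states that, for a measurable and injective parameterization between Polish parameter and sample spaces, the posterior is almost surely consistent at prior-almost every parameter (see Miller, 2018). By Theorem A.1 it applies to the disjoint union of all the sets $\Theta_G^\circ$. The prior density is positive on the given $\Theta_G^\circ$, so part 1 follows.

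For part 2, note that $\xi=z+O(1)$ locally uniformly in $\theta$, also for complex $\theta$. Hence $p_\theta(z_V)$ is real analytic in $\theta$.

Let $D=\dim\Theta_G$. On a connected component of $\Theta_G^\circ$, choose a point at which the span of $\{\nabla_\theta p_\theta(z_V):z_V\in\mathbb R^V\}$ has maximal dimension $D'$. Choose $D'$ values of $z_V$ whose gradients are independent there. Near that point, these gradients span all the others.

If $D'<D$, the common level set of the corresponding $D'$ densities contains a nonconstant curve. Every $p_\theta(z_V)$ is constant along that curve, contrary to Theorem A.1. So $D'=D$. The determinant of the chosen gradients is then a nonzero analytic function on the component, and $\mathcal I$ is nonsingular outside its zero set, which is null.

Locally uniformly in $\theta$, the complete density $\phi(\xi)$ is at most $Ce^{-c|z|^2}$ and its score is $O(1+|z|^2)$. By Cauchy–Schwarz, $|\nabla_\theta p_\theta|^2/p_\theta$ has an integrable envelope, so the information is finite and continuous. Since $\sqrt{p_\theta}$ is continuously differentiable, the model is differentiable in quadratic mean (van der Vaart, 1998, Lemma 7.6).

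Now restrict the prior to a small closed ball around $\theta_0$. By compactness and Theorem A.1, parameters in the ball at distance at least $\epsilon$ from $\theta_0$ have distribution functions bounded away from the true one. Kiefer's inequality therefore gives uniformly consistent tests against them.

Quadratic mean differentiability, nonsingular information, such tests, and a positive continuous prior density are the hypotheses of the Bernstein–von Mises theorem (van der Vaart, 1998, Theorem 10.1). That theorem gives part 2 for the restricted prior. By part 1 the posterior mass of the ball tends to one, so removing the restriction changes the posterior by $o(1)$ in total variation. ∎
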